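\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\varepsilon}

\begin{document}
\frenchspacing

\title[Limits of polynomial-time damping]
{Sharp limits of polynomial-time damping\\ for a system of linear oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how closely a polynomial-time design can approach the minimum time $\tau$ needed to stop $N$ linear oscillators with one bounded control. The number $N$, the frequencies and the initial state are all part of the input, written in binary. Unless $\mathrm P=\mathrm{NP}$, no such design guarantees the time $\max\{N^{2-\eps}\tau,(1-\eps)\Theta\}$, even for non-resonant systems; here $\Theta$ is the longest beat period. The exponent $2$ is sharp, since an explicit feedback stops every state in time $O(N^2)\tau$ for all distinct frequencies. For randomized designs the same obstruction holds unless $\mathrm{NP}\subset\mathrm{BPP}$, and there the coefficient of $\Theta$ is sharp too: a randomized open-loop design achieves $(1+\eps)(\tau+\Theta)$.
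\end{abstract}

\maketitle

\section{Introduction}

Ovseevich and Fedorov \cite{OF,FO} constructed a feedback that stops any number $N$ of linear oscillators by a common bounded force. For fixed non-resonant frequencies, the ratio of its motion time $T$ to the minimum time $\tau$ tends to $1$ as the energy grows. They settle for asymptotic optimality because they expect the exact optimum to be hard even to compute.

We determine how much of this result can survive, for a computationally feasible design, when the energy is not assumed large. If $\mathrm P\ne\mathrm{NP}$, the ratio $T/\tau$ cannot be kept bounded, or even below $N^{2-\eps}$, whereas an explicit feedback keeps it $O(N^2)$. The obstruction applies to every control law whose action can be simulated in polynomial time during just the first period of the fastest oscillator. We also show that, for randomized designs, the obstruction disappears at the longest beat period of the system.

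These are worst-case statements about exact stopping under the exact bound $|u|\le1$. In the hard examples $N$ is unbounded, and the ratios of frequencies are superpolynomial in $N$. Nothing is claimed about the rate of convergence of $T/\tau$ for one fixed system.

\section{The problem statement}

The system is
\begin{equation}\label{system}
 \dot x_j=y_j,\qquad \dot y_j=-\omega_j^2x_j+u,\qquad j=1,\dots,N,\qquad |u|\le1,
\end{equation}
or $\dot x=Ax+Bu$, with distinct $\omega_j>0$. It is \emph{non-resonant} if the $\omega_j$ are linearly independent over $\mathbb Q$. Let $\tau=\tau(x)$ be the minimum time of steering $x$ to zero. Let $d$ be the least distance between two of the $2N$ numbers $\pm\omega_j$, and put
\[
 \Theta=2\pi/d,\qquad \omega_*=\max\omega_j .
\]
We call $\Theta$ the longest beat period.

The input consists of the rational numbers $\omega_j^2,x_j,y_j$ in binary. A \emph{strategy} assigns to each input an admissible control $u(t)$ that steers $x$ to zero in some time $T$ and vanishes afterwards. The control may be open-loop or generated by a feedback, with or without memory.

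We call a strategy \emph{efficient} if, given the input and rational $0<t\le2\pi/\omega_*$ and $0<\xi<1$, one can compute $\int_0^tu$ with error at most $2\pi\xi/\omega_*$ in time polynomial in the length of these data and in $1/\xi$. The requirement is deliberately weak, since it is meant for a lower bound. It is met, for instance, by a digital controller that makes polynomially many updates per fastest period, spends polynomial time on each, and tolerates rounding of the measured state: one runs it against a simulated plant.

It is convenient to view (\ref{system}) as a moment problem. Let $\F$ be the real span of the functions $\cos\omega_jt$, $\sin\omega_jt$. It consists of the functions $f_p(t)=(p,e^{-At}B)$. A state $x$ defines the linear functional $X(f_p)=-(p,x)$ on $\F$, and $u$ steers $x$ to zero at time $T$ exactly when
\begin{equation}\label{moments}
 \int_0^Tfu\,dt=X(f)\quad\text{for all }f\in\F .
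\end{equation}
By the Hahn--Banach theorem, a functional $Y$ on $\F$ has the form $\int_0^Tfv\,dt$ with $|v|\le r$ if and only if
\begin{equation}\label{duality}
 |Y(f)|\le r\int_0^T|f|\,dt\quad\text{for all }f\in\F .
\end{equation}
Write $\|f\|$ for the Euclidean norm of the coefficients of $f$ in the basis $e^{\pm i\omega_jt}$. The following crude estimate takes care of rounding errors.

\begin{lemma}\label{crude}
If $L\ge2$, $d\ge1/L$ and $\omega_*\le L$, then $\int_I|f|\,dt\ge(NL)^{-O(N)}\|f\|$ for all $f\in\F$ and all intervals $I$ of length $1/L$.
\end{lemma}

\begin{proof}
Put $\sigma=1/(2NL)$. The points $e^{\pm i\omega_j\sigma}$ are at least $d\sigma/2$ apart. Inverting their Vandermonde matrix by Lagrange interpolation gives
$\|f\|\le(NL)^{O(N)}\sum_{k=0}^{2N-1}|f(t+k\sigma)|$ for every $t$. Integrate over the initial segment of $I$ of length $\sigma$.
\end{proof}

Among earlier hardness results, the closest ones concern sparse polynomials on the unit circle \cite{Pl}, nonnegativity of solutions of linear differential equations \cite{BDJB}, and reachability under bounded control with no time limit \cite{DP}. They deal with exact decision problems and give no bound on the ratio $T/\tau$.

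\section{The proposed method}

The lower bound is a reduction from $3$-coloring of graphs. We choose a state that can be stopped in unit time only by a control close to $-1$, so that $1+u$ acts as a positive measure with prescribed moments. The moments force this measure to charge instants whose ternary digits spell a proper coloring.

We then replace each frequency by a cluster of about $n$ frequencies. This allows us to multiply the moment equations by a Chebyshev polynomial which is concentrated at the left end of $[0,R]$ and negligible on $[1,R]$. All time after the first unit becomes useless. Concentration at an \emph{end} of the interval needs only $n\approx\sqrt R$, which is the source of the exponent $2$.

Finally, we arrange that the mass of $1+u$ near $t=0$ reveals one bit of a coloring. Thus the controller has to answer a hard question at once.

Several ingredients are borrowed. Encoding combinatorial problems by large frequencies goes back to Plaisted \cite{Pl}, and hardness of prescribing correlations is due to Pitowsky \cite{Pi}. Hiding a coloring by a random permutation of the colors is the device of \cite{GMW}. The last step of the reduction is Selman's self-reduction argument \cite{Se}. The feedback of Section~\ref{feedback} comes from the controllability function method of Korobov and Sklyar \cite{KS}; what we add to it is a comparison with $\tau$ that is uniform in the frequencies.

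\section{The oscillators attached to a graph}\label{graph}

Fix a rational $\eps\in(0,1/2]$. Let $G$ be a graph with vertices $1,\dots,m$ and edge set $E$, in which $1$ and $2$ are not adjacent. Let $R\ge m$ be a sufficiently large integer. In this section the constants in $O(\cdot)$, $\ll$ and $\asymp$ depend only on $\eps$, and $o(1)$ refers to $R\to\infty$, uniformly in $G$.

Let $s_0$ and $s$ be the least integers with $3^{s_0}\ge R^{11}$ and $3^s\ge R^{25}$. Put
\begin{equation}\label{parameters}
\begin{gathered}
 \Lambda=3^{s_0},\qquad \eta=3^{-s},\qquad \beta=R^{-12},\qquad \delta=2\pi(1-\eps/2)/R,\\
 J=s(m+1),\qquad h=3^{-J}\eta,\qquad t_0=3^{1-J}/10 .
\end{gathered}
\end{equation}

\subsection{The envelope}

For odd $n$, let $\Q$ be the complex span of the functions $e^{ik\delta t/2}$ with $k$ odd and $|k|\le n+2$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken on $[0,1]$.

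\begin{lemma}\label{envelope}
One can choose an odd $n\asymp\sqrt R\,m\log R$ so that the following holds.
\begin{itemize}
\item[A)] Every $Q\in\Q$ satisfies $\|Q\|_\infty\ll n^2\|Q\|_1$ and $\|Q'\|_\infty\ll n^2\|Q\|_\infty$.
\item[B)] There is a real $P\in\Q$, with coefficients at most $4^n$ in modulus, such that $P(t)\sin\delta t\in\Q$ and
\[
 P(0)=1,\qquad 0\le P\le1\ \text{on }[0,1],\qquad |P|\le h^2\ \text{on }[1,R].
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $\alpha=\delta(R-1)/4$ and
\[
 y(t)=\frac{\sin(\alpha+\delta(1-t)/2)}{\sin\alpha},\qquad
 P(t)=\frac{\mathsf C_n(y(t))}{\mathsf C_n(y(0))},
\]
where $\mathsf C_n$ is the Chebyshev polynomial of degree $n$. It is an odd polynomial, so $P$ and $P\sin\delta t$ belong to $\Q$.

For large $R$ we have $\pi/6\le\alpha<\alpha+\delta/2\le(1-\eps/4)\pi/2$. Hence $|y|\le1$ on $[1,R]$. On $[0,1]$ the function $y$ decreases to $1$, and $y(0)-1\gg1/R$. Therefore
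\[
 \mathsf C_n(y(0))\ge\tfrac12\Bigl(y(0)+\sqrt{y(0)^2-1}\Bigr)^n\ge\tfrac12\exp(cn/\sqrt R)
\]
with $c=c(\eps)>0$. Since $\log(1/h)\asymp m\log R$, a suitable $n$ of the stated size makes this at least $h^{-2}$. On the whole real line $|y|\le2$, so $|P|\le4^n$, which bounds the coefficients. This proves B.

For A, write $Q(t)=\cos^{n+2}(\delta t/2)\,S(w)$, where $w=\tan(\delta t/2)/\tan(\delta/2)$ and $S$ is a polynomial of degree at most $n+2$. We have $n\le R^2$, so $n\delta^2\ll1$. Thus on $[0,1]$ the first factor is $\asymp1$ and has bounded derivative, and $dw/dt\asymp1$. The classical inequalities of Nikolskii and Markov for $S$ give A.
\end{proof}

\subsection{Colorings as instants of time}

A \emph{word} is a sequence $c=(c_0,\dots,c_m)$ of digits $0,1,2$. Its \emph{pulse} is the interval
\[
 I_c=[t_c,t_c+h],\qquad t_c=\sum_{j=0}^mc_j3^{-s(j+1)} .
\]
The pulses are disjoint and lie in $[0,3\eta]$. Introduce the phases
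\[
 \psi_k(t)=2\pi3^kt\quad(s_0\le k<J),\qquad
 \theta_j=\psi_{s(j+1)-1}\quad(0\le j\le m),
\]
and put $j(k)=\lfloor k/s\rfloor$. On a pulse, each phase essentially sees one digit. Namely, for $t\in I_c$ we have, modulo $2\pi$,
\begin{equation}\label{digit}
 \psi_k(t)=2\pi c_{j(k)}3^{k-s(j(k)+1)}+O(\eta),\qquad
 \theta_j(t)=2\pi c_j/3+O(\eta).
\end{equation}

The function $\chi(\theta)=(1+2\cos\theta)^2/9$ takes values in $[0,1]$, equals $1$ at $0$, and vanishes at $\pm2\pi/3$. Define the penalty
\begin{equation}\label{penalty}
\begin{split}
 g={}&\frac{\Lambda\sin\delta t}{\delta}+\sum_{j=0}^m(1-\cos3\theta_j)
   +\sum_{\{i,j\}\in E}(1-\chi(\theta_0))\chi(\theta_i-\theta_j)\\
 &+\sum_{j=3}^m\chi(\theta_0)(1-\chi(\theta_j))
   +\sum_{k=s_0}^{J-1}\chi(\theta_{j(k)})(1-\cos\psi_k)
\end{split}
\end{equation}
and the test functions
\[
 \varphi_1=1-\chi(\theta_0),\qquad
 \varphi_2=\chi(\theta_1-\theta_2),\qquad
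 \varphi_3=\chi(\theta_1)\chi(\theta_2).
\]
Every summand of $g$ is nonnegative on $[0,1]$.

Call $t\in[0,1]$ \emph{good} if $g(t)\le R^{-1/2}$. The first sum in (\ref{penalty}) shows that a good instant has a unique word $c=c(t)$ with $\theta_j(t)=2\pi c_j/3+o(1)$ modulo $2\pi$ for all $j$.

\begin{lemma}\label{good}
Let $t$ be good and $c=c(t)$. If $c_0\ne0$, then $(c_1,\dots,c_m)$ is a proper coloring of $G$. If $c_0=0$, then $c_j=0$ for all $j\ge3$. Finally, $c$ is the zero word if and only if $t\le t_0$.
\end{lemma}

\begin{proof}
A failure of the first or second assertion would make a summand of the second or third sum in (\ref{penalty}) equal to $1+o(1)$.

If $t\le t_0$, then all $\theta_j(t)$ lie in $[0,2\pi/10]$, so $c=0$. Conversely, let $c=0$. By the last sum in (\ref{penalty}), each $3^kt$ with $s_0\le k<J$ is within $1/10$ of an integer. By the first term, $3^{s_0}t\le1/10$. If $3^kt\le1/10$ and $k+1<J$, then $3^{k+1}t\le3/10$, and hence $3^{k+1}t\le1/10$. By induction $3^{J-1}t\le1/10$, that is, $t\le t_0$.
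\end{proof}

\subsection{The system and the initial state}

Call the following sets of positions \emph{visible}: $\{1,2\}$, the sets $\{0,j\}$, and the sets $\{0,i,j\}$ with $\{i,j\}\in E$. Each test function, and each summand of $g$ except the first term, involves only phases that see digits in one visible set.

Expand all these functions into exponentials $e^{iat}$, and let $\Gamma$ be the set of all $a$ that occur, together with $0$. Then $\Gamma=-\Gamma\subset2\pi\Lambda\mathbb Z$, $\max\Gamma=2\pi3^J$, and $|\Gamma|\ll m^2+ms\ll R^2$. By (\ref{digit}), for each $a\in\Gamma$
\begin{equation}\label{local}
 e^{iat}=F_a(c)+O(\eta)\qquad(t\in I_c),
\end{equation}
where $F_a$ depends only on the digits in one visible set.

The frequencies of our system are the positive numbers among
\[
 a+k\delta/2,\qquad a\in\Gamma,\quad k\text{ odd},\quad|k|\le n+2 .
\]
Different clusters are far apart, because $n\delta\ll R$. Thus $\F$ consists of the real functions $\sum_{a\in\Gamma}Q_a(t)e^{iat}$ with $Q_a\in\Q$, and
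\begin{equation}\label{size}
 d=\delta,\qquad \omega_*=2\pi3^J(1+o(1)),\qquad
 \sqrt R\ll N\ll\sqrt R\,m^3\log^2R .
\end{equation}

To define the state we use measures on words. Let $D$ and $\bar D$ be the uniform probability measures on pairs of equal digits and on pairs of distinct digits, respectively. Both have uniform marginals. A proper $3$-coloring $\gamma$ of $G$ gives a positive measure $\nu_\gamma$ of mass $2$, the sum of the following two laws:
\begin{itemize}
\item the law of $(1,\varpi(\gamma_1),\dots,\varpi(\gamma_m))$, where $\varpi$ is a uniformly random permutation of the digits;
\item the law of $(0,c_1,c_2,0,\dots,0)$, where $(c_1,c_2)$ has law $\bar D$ if $\gamma_1=\gamma_2$, and law $D$ otherwise.
\end{itemize}

We can imitate $\nu_\gamma$ without knowing a coloring, at the price of losing positivity. Let $\nu$ be the signed measure which is the sum of the following:
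\begin{itemize}
\item the law of $(1,b,\dots,b)$, where $b$ is a uniformly random digit;
\item for each $\{i,j\}\in E$, the measure $\bar D-D$ in positions $i,j$, with $c_0=1$ and all remaining digits zero;
\item the law of $(0,c_1,c_2,0,\dots,0)$, where $(c_1,c_2)$ has law $\bar D$.
\end{itemize}
It has $O(m^2)$ atoms and total variation $O(m^2)$.

\begin{lemma}\label{marginals}
For every proper coloring $\gamma$, the measures $\nu$ and $\nu_\gamma$ have the same marginal on each visible set. Whether or not $G$ is colorable,
\[
 \nu\{c_0\ne0\}=\nu\{c_1=c_2\}=1,\qquad \nu\{c_1=c_2=0\}=1/3 ,
\]
and $\nu$ gives total mass zero to each set $\{c_0\ne0,\ c_i=c_j\}$ with $\{i,j\}\in E$ and to each set $\{c_0=0,\ c_j\ne0\}$ with $j\ge3$.
\end{lemma}

\begin{proof}
The term of $\nu$ attached to an edge has zero marginal on any set of positions that misses an end of this edge. Hence, for both $\nu$ and $\nu_\gamma$, the part with $c_0=1$ has marginal $\bar D$ on each edge and the uniform marginal on each vertex.

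For both measures, the part with $c_0=0$ makes each of $c_1,c_2$ uniform and all other digits zero. No visible set containing $0$ contains both $1$ and $2$, so the marginals on these sets agree. On $\{1,2\}$ both marginals equal $D+\bar D$. The stated values follow from this description of the marginals of $\nu$, which does not use a coloring.
\end{proof}

Put $v=\sum_c\nu(c)\mathbf 1_{I_c}$. The initial state $x$ is defined by
\begin{equation}\label{state}
 X(f)=\int_0^1f(t)\bigl(-1+\beta h+v(t)\bigr)\,dt,\qquad f\in\F .
\end{equation}
The function in parentheses need not be an admissible control, since $v$ may be negative.

\subsection{A coloring gives fast damping}

\begin{lemma}\label{complete}
If $G$ is $3$-colorable, then $x$ can be steered to zero in time $1$ by a control with $|u|\le1-\beta h/2$.
\end{lemma}

\begin{proof}
Let $f=\sum Q_ae^{iat}\in\F$ and $q=\max_a\|Q_a\|_1$. By Lemma~\ref{envelope},
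\[
 \|Q_a\|_\infty+\|Q_a'\|_\infty\ll n^4q\le R^8q .
\]
Divide $[0,1]$ into $\Lambda$ equal intervals $I$. The functions $e^{iat}$, $a\in\Gamma$, are orthogonal on each of them. Replacing every envelope by its value at an end of $I$, we find
\[
 \int_I|Q_a|\,dt\le\Bigl|\int_Ife^{-iat}\,dt\Bigr|+O(|\Gamma|R^8q\Lambda^{-2}).
\]
Summation over $I$ gives $q\le\|f\|_1+O(q/R)$. Thus $q\le2\|f\|_1$.

Let $\gamma$ be a proper coloring and $v_\gamma=\sum_c\nu_\gamma(c)\mathbf 1_{I_c}$, so that $0\le v_\gamma\le1$. By (\ref{local}), on the pulse $I_c$
\[
 f(t)=\sum_aQ_a(0)F_a(c)+O(R^{10}\eta q).
\]
By Lemma~\ref{marginals}, the sum has equal integrals with respect to $\nu$ and $\nu_\gamma$. Therefore
\[
 \Bigl|\int_0^1f\,(v-v_\gamma)\,dt\Bigr|\ll hm^2R^{10}\eta q\ll R^{-1}\beta h\|f\|_1 .
\]
By (\ref{duality}), there is a function $r$ on $[0,1]$ with $|r|\le\beta h/2$ and the same moments as $v-v_\gamma$. The control $u=-1+\beta h+v_\gamma+r$ has the required properties.
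\end{proof}

\subsection{Damping in time $R$ reveals a coloring}

\begin{lemma}\label{sound}
Suppose that an admissible control $u$ steers $x$ to zero in time at most $R$. Then $G$ is $3$-colorable. Moreover, the number
\[
 Z=h^{-1}\int_0^{t_0}(1+u)\,dt
\]
equals $1/3+o(1)$ if all proper colorings have $\gamma_1\ne\gamma_2$, and equals $o(1)$ if all of them have $\gamma_1=\gamma_2$.
\end{lemma}

\begin{proof}
Extend $u$ by zero up to time $R$. Consider the positive measure
\[
 d\mu=h^{-1}P(t)(1+u(t))\,dt\quad\text{on }[0,1].
\]
If $\varphi$ is one of $g,\varphi_1,\varphi_2,\varphi_3$, then $P\varphi\in\F$. Equations (\ref{moments}) and (\ref{state}) give
\begin{equation}\label{identity}
 \int\varphi\,d\mu=h^{-1}\int_0^1P\varphi v\,dt+\beta\int_0^1P\varphi\,dt-h^{-1}\int_1^RP\varphi u\,dt .
\end{equation}
We have $|\varphi|\ll R^{11}$ on $[0,1]$ and $|\varphi|\ll R^{12}$ on $[1,R]$. So the last two terms are $O(1/R)$ and $O(R^{13}h)=O(1/R)$, respectively.

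On the pulses, $P=1+O(R^4\eta)$ by Lemma~\ref{envelope}, and the first term of $g$ is $O(\Lambda\eta)$. By (\ref{digit}), up to errors $O(\eta)$, the summands of the first and last sums in (\ref{penalty}) vanish there. The other summands and the test functions become the indicators of the sets listed in Lemma~\ref{marginals}. There are $O(R^2)$ summands, and $\nu$ has total variation $O(R^2)$. Hence
\begin{equation}\label{values}
\begin{gathered}
 \int g\,d\mu=O(1/R),\qquad \int\varphi_3\,d\mu=\tfrac13+O(1/R),\\
 \int\varphi_1\,d\mu=1+O(1/R),\qquad \int\varphi_2\,d\mu=1+O(1/R).
\end{gathered}
\end{equation}

Since $g\ge0$ on $[0,1]$, the instants that are not good have $\mu$-measure $o(1)$. Also $\mu[0,1]=2+o(1)$, by (\ref{identity}) with $\varphi=1$. Let $\bar\mu$ be the image under $t\mapsto c(t)$ of the restriction of $\mu$ to the good instants. Then (\ref{values}) becomes
\[
 \bar\mu\{c_0\ne0\}=1+o(1),\quad
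 \bar\mu\{c_1=c_2\}=1+o(1),\quad
 \bar\mu\{c_1=c_2=0\}=\tfrac13+o(1).
\]

We now apply Lemma~\ref{good}. The first relation shows that $G$ is colorable. Since $P=1+o(1)$ on $[0,t_0]$, we have $Z=\bar\mu\{c=0\}+o(1)$.

If no proper coloring has $\gamma_1=\gamma_2$, then the zero word is the only word $c(t)$ with $c_1=c_2=0$. So $Z=1/3+o(1)$.

If every proper coloring has $\gamma_1=\gamma_2$, then $c_0(t)\ne0$ implies $c_1(t)=c_2(t)$. So $\bar\mu\{c=0\}\le\bar\mu\{c_1=c_2\}-\bar\mu\{c_0\ne0\}=o(1)$.
\end{proof}

\subsection{Removal of resonances}\label{rounding}

Put $\zeta=2^{-R^6}$. Replace each $\omega_j$ by a rational multiple of the square root of the $j$th prime, within distance $\zeta$. Replace $x$ by a rational vector within distance $\zeta$. The new system is non-resonant and has rational $\omega_j^2$. It can be written down in time polynomial in $R$, because (\ref{state}) is a sum of $O(m^2)$ elementary integrals.

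For any admissible control on $[0,R]$, the replacement changes the equations (\ref{moments}) for the basic exponentials by at most $2^{O(R^2)}\zeta$.

In Lemma~\ref{complete} this discrepancy is removed by a further correction of size at most $\beta h/2$. Indeed, we apply (\ref{duality}) and Lemma~\ref{crude} with $N\ll R^4$ and $\log L\ll R\log R$, which loses only a factor $2^{O(R^5\log R)}$.

In Lemma~\ref{sound} the coefficients of $P\varphi$ are at most $4^nR^{O(1)}$. So (\ref{identity}) acquires a negligible error $2^{O(R^2)}\zeta$.

Thus for the new input $\tau\le1$ whenever $G$ is colorable, and Lemma~\ref{sound} holds as stated. By (\ref{parameters}) and (\ref{size}), we also have
\begin{equation}\label{scales}
 (1-\eps)\Theta<R,\qquad t_0<2\pi/\omega_*,\qquad h\omega_*\gg R^{-25}.
\end{equation}

\section{Controls that attain the bounds}

In this section the frequencies are arbitrary distinct positive numbers, resonant or not. All implied constants are absolute.

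\subsection{A feedback with ratio $O(N^2)$}\label{feedback}

We use the following inequality of K\'os \cite{Ko}; see also Erd\'elyi \cite{Er}. There is an absolute constant $C_0$, which we take to be an integer, such that every sum $f$ of $k$ exponentials $c_je^{i\lambda_jt}$ with real $\lambda_j$ satisfies $|f(0)|^2\le C_0k^2\int_0^1|f|^2dt$. With $K=4C_0N^2$, rescaling gives
\begin{equation}\label{kos}
 rf(0)^2\le K\int_0^rf^2\,dt,\qquad f\in\F,\ r>0 .
\end{equation}

Define
\[
 M(T)=\int_0^T(T-t)e^{-At}BB^*e^{-A^*t}\,dt,\qquad |x|_T^2=(M(T)^{-1}x,x).
\]
The matrices $M$ and $M'=dM/dT$ are positive definite, and $M(T)/T$ is increasing. Hence for $x\ne0$ the number $|x|_T$ decreases from $\infty$ to $0$ with negative derivative. So the relations
\begin{equation}\label{law}
 |x|_{T(x)}^2=\kappa^2:=2/K,\qquad
 u(x)=-\tfrac12T(x)\,B^*M(T(x))^{-1}x
\end{equation}
define analytic functions $T(x)$ and $u(x)$ away from the origin.

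\begin{theorem}\label{upper}
For all distinct positive frequencies and all $x\ne0$, the feedback (\ref{law}) satisfies $|u|\le1$ and steers $x$ to zero in time
\[
 T(x)\le(1+2C_0N^2)\,\tau(x).
\]
For rational inputs, $T(x)$ and $u(x)$ can be computed within $2^{-k}$ in time polynomial in $k$ and the input length, and the resulting strategy is efficient.
\end{theorem}

\begin{proof}
Integrating (\ref{kos}) over $r\in[0,T]$ gives $T^2(p,B)^2\le2K(Mp,p)$ for all $p$. This means that
\begin{equation}\label{Bnorm}
 |B|_T^2\le2K/T^2 .
\end{equation}
Hence $|u|\le\frac12T|B|_T\kappa\le1$.

Integration by parts gives
\begin{equation}\label{lyapunov}
 AM+MA^*=TBB^*-M' .
\end{equation}
Put $T=T(x(0))-t$ and consider the linear equation
\begin{equation}\label{linear}
 \dot x=Ax+B\ell(t)x,\qquad \ell(t)=-\tfrac12TB^*M(T)^{-1}.
\end{equation}
For any solution, with $p=M^{-1}x$, we obtain from (\ref{lyapunov})
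\[
 \frac{d}{dt}|x|_T^2=((AM+MA^*)p,p)-T(p,B)^2+(M'p,p)=0 .
\]
So the solution starting at $x(0)$ satisfies (\ref{law}) and is the closed-loop motion. It reaches zero at time $T(x(0))$, since $M(0)=0$.

For $T>\tau$, (\ref{duality}) and the Cauchy--Schwarz inequality give
\[
 (p,x)^2\le\tau\int_0^\tau f_p^2\,dt\le\frac{\tau}{T-\tau}\,(M(T)p,p).
\]
Thus $|x|_T^2\le\tau/(T-\tau)$, and $T(x)\le(1+\kappa^{-2})\tau$, as claimed.

We turn to the computation. By Lemma~\ref{crude}, $|\log T(x)|$ is polynomially bounded in the input length. In this range of $T$ the same is true of the logarithms of the eigenvalues of $M(T)$. The entries of $M(T)$ are elementary functions. Since $T|x|_T^2$ is decreasing, bisection finds $T(x)$, and then $u(x)$, to the required precision.

It remains to simulate the motion. Put $\tilde A=M^{-1/2}AM^{1/2}$. By (\ref{lyapunov}), $\tilde A+\tilde A^*$ is the difference of the nonnegative matrices $TM^{-1/2}BB^*M^{-1/2}$ and $M^{-1/2}M'M^{-1/2}$. They have the same trace, because $\operatorname{tr}A=0$. By (\ref{Bnorm}) this trace is at most $2K/T$. In a Schur triangular form of $\tilde A$ the diagonal entries are $\pm i\omega_j$, and the entries above the diagonal are those of $\tilde A+\tilde A^*$. Consequently, in operator norm,
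\begin{equation}\label{rates}
 \|M^{-1/2}M'M^{-1/2}\|\le2K/T,\qquad \|\tilde A\|\le\omega_*+4K/T .
\end{equation}

Let $\tilde x$ be the motion obtained by holding the control $\tilde u=\ell\tilde x$ constant over steps of length $\lambda\min\{T,1/\omega_*\}$, where $\lambda\le1/2$. We follow it while $t\le2\pi/\omega_*$ and $T\ge\xi/\omega_*$. This takes $O(1/(\lambda\xi))$ steps.

As long as $|\tilde x|_T\le2\kappa$, estimates (\ref{Bnorm}) and (\ref{rates}) show that the derivative of $\ell(t)\tilde x(t)$ is $O(N^2(\omega_*+1/T))$. Hence $|\tilde u-\ell\tilde x|\ll N^2\lambda$. The flow of (\ref{linear}) preserves $|\cdot|_T$, so variation of constants gives
\[
 |\tilde x-x|_T\ll N^2\lambda\int|B|_T\,dt\ll N^3\lambda/\xi,\qquad
 |\tilde u-u|\ll N^4\lambda/\xi .
\]
Take $\lambda$ to be a small constant multiple of $\xi^2/N^4$. Then the bound $|\tilde x|_T\le2\kappa$ persists, and $|\tilde u-u|\le\xi/2$. Exponentially small rounding errors enter the same estimates as an additional forcing. The final stretch $T<\xi/\omega_*$, if it occurs, contributes at most $\xi/\omega_*$ to $\int u$. So the strategy is efficient.
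\end{proof}

\subsection{Beyond the beat period}

Here we use Ingham's inequality in the form due to Montgomery and Vaughan \cite{MV}: for every interval $I$ and every $f\in\F$,
\begin{equation}\label{ingham}
 (|I|-\Theta)\|f\|^2\le\int_If^2\,dt\le(|I|+\Theta)\|f\|^2 .
\end{equation}

\begin{theorem}\label{beat}
There is a randomized algorithm, polynomial in the input length and $1/\eps$, which with probability at least $9/10$ finds a time
\[
 T\le(1+\eps)(\tau+\Theta)
\]
and specifies an admissible open-loop control that steers $x$ to zero at time $T$. The values of this control, and its means over intervals, can be computed within $\xi$ in randomized time polynomial also in $1/\xi$.
\end{theorem}

\begin{proof}
We may assume $\eps\le1$, and it suffices to obtain the factor $(1+\eps)^2$. Put $\sigma=\eps/(4\sqrt N)$ and $\lambda=\eps^2/(24N)$. For a trial time $T\ge(1+\eps)\Theta$ and $f\in\F$, define
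\[
 \Phi(f)=\frac1T\Bigl[(1-\sigma)\int_0^T\sqrt{1+f^2}\,dt-X(f)\Bigr],\qquad
 u_f=\frac{(1-\sigma)f}{\sqrt{1+f^2}} .
\]
The gradient of $\Phi$ is the functional $\varphi\mapsto T^{-1}[\int_0^T\varphi u_f\,dt-X(\varphi)]$. By (\ref{ingham}) it is $2$-Lipschitz in $f$. Apart from the known term $X/T$, its coordinates are means of bounded functions of $t$. So random sampling of $t$ finds it within $\xi$ in time polynomial in the input length and $1/\xi$, with exponentially small probability of failure.

Suppose $\|\nabla\Phi(f)\|\le2\lambda$. Let $r\in\F$ be the unique function for which $u_f+r$ satisfies (\ref{moments}). Since $T-\Theta\ge\eps T/2$, inequality (\ref{ingham}) gives $\|r\|\le4\lambda/\eps$. Hence $|r(t)|\le\sqrt{2N}\,\|r\|\le\sigma$, and $u_f+r$ is admissible. The coefficients of $r$ are obtained from $\nabla\Phi(f)$ by an explicit matrix of norm at most $2/\eps$. So the values and means of this control can be found by sampling.

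To look for such an $f$, start from $0$. Compute an estimate $z$ of $\nabla\Phi(f)$ within $\lambda/4$. Stop if $\|z\|\le\lambda$, and otherwise replace $f$ by $f-z/2$. Each replacement lowers $\Phi$ by at least $\lambda^2/8$.

Assume that $T\ge(1+\eps)(\tau+\Theta)$, so that $T-\tau-\Theta\ge\eps T/2$. Using (\ref{ingham}) twice, we get
\[
 \int_\tau^T|f|\,dt\ge\frac{\eps T\|f\|}{2\sqrt{2N}}\ge\sigma\int_0^T|f|\,dt .
\]
Since $X(f)\le\int_0^\tau|f|\,dt$, it follows that $\Phi\ge0$. As $\Phi(0)\le1$, the search stops after at most $8/\lambda^2$ replacements.

Run the search, with this limit on the number of replacements, for a geometric progression of rational times with ratio $1+\eps$. Start between $(1+\eps)\Theta$ and $(1+\eps)^2\Theta$, and take the first success. It occurs at some $T\le(1+\eps)^2(\tau+\Theta)$. By Lemma~\ref{crude}, the number of trials is polynomial.
\end{proof}

\section{The final result}

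\begin{theorem}\label{main}
Fix $0<\eps<1$, and consider non-resonant systems (\ref{system}), with $N$ and the rational numbers $\omega_j^2,x_j,y_j$ as the input.
\begin{itemize}
\item[A)] It is NP-hard to distinguish $\tau\le1$ from $\tau>\max\{N^{2-\eps},(1-\eps)\Theta\}$.
\item[B)] If an efficient strategy satisfies
\begin{equation}\label{impossible}
 T\le\max\{N^{2-\eps}\tau,\ (1-\eps)\Theta\}
\end{equation}
for all such inputs with $N$ sufficiently large, then $\mathrm P=\mathrm{NP}$. If the strategy is randomized, and both (\ref{impossible}) and the required accuracy of simulation hold with joint probability at least $2/3$, then $\mathrm{NP}\subset\mathrm{BPP}$.
\item[C)] Under the exponential time hypothesis, no polynomial algorithm as in A and no deterministic strategy as in B exists even when $N^{2-\eps}$ is replaced by $N^2/\log^{11}N$.
\end{itemize}
\end{theorem}

\begin{proof}
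Decreasing $\eps$, we may assume that it is rational and at most $1/2$. Let $G$ be a graph with $m$ vertices, $m$ large. Adding isolated vertices, we may assume that $1$ and $2$ are not adjacent. Apply Section~\ref{graph} with $R=m^{\lceil13/\eps\rceil}$. By (\ref{size}),
\[
 N^{2-\eps}\ll R^{1-\eps/2}m^6\log^4R=o(R).
\]
Together with (\ref{scales}), this gives $\max\{N^{2-\eps},(1-\eps)\Theta\}<R$. By Lemmas~\ref{complete} and~\ref{sound} and Section~\ref{rounding}, we have $\tau\le1$ if $G$ is $3$-colorable, and $\tau>R$ otherwise. Since $3$-colorability is NP-complete, A follows.

For B, use the strategy to compute the number $Z$ of Lemma~\ref{sound} within $1/12$. By (\ref{scales}) this takes polynomial time. If the result is at least $1/6$, join the vertices $1$ and $2$ by an edge. Otherwise merge them.

Neither operation can make a non-colorable graph colorable. Suppose that $G$ is colorable. Then (\ref{impossible}) gives $T\le R$, so Lemma~\ref{sound} applies. If all proper colorings have $\gamma_1\ne\gamma_2$, we have added the edge. If all have $\gamma_1=\gamma_2$, we have merged the vertices. If both kinds exist, either operation is harmless. In every case the new graph is colorable.

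Repeat the step, with the same $R$, as long as there is a non-adjacent pair of vertices. The number of such pairs decreases each time. After at most $m^2$ steps we reach a complete graph, which is $3$-colorable exactly when it has at most three vertices. This decides the colorability of $G$ in polynomial time. For a randomized strategy, choose each operation by a majority of $O(\log m)$ independent runs.

For C, take $R=2^{\lceil m^{9/10}\rceil}$ instead. Then (\ref{size}) gives $\log N\asymp\log R$ and $N^2\ll R(\log R)^{32/3}$, also for the smaller graphs that arise along the way. So $N^2/\log^{11}N<R$. Either reduction would now decide $3$-colorability in time $2^{O(m^{9/10})}$. The exponential time hypothesis excludes time $2^{o(m)}$ for this problem \cite{IPZ}.
\end{proof}

By Theorem~\ref{upper}, the exponent $2$ in (\ref{impossible}) is sharp. By Theorem~\ref{beat}, so is the coefficient of $\Theta$ for randomized strategies. In particular, if $\mathrm P\ne\mathrm{NP}$, no efficient design extends the relation $T/\tau=1+o(1)$ of \cite{OF} to a ratio bounded uniformly over all systems and states. The best uniform ratio for such designs has growth exponent exactly $2$ in the number of oscillators.

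\end{document}
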